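\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,bbm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Achieving Reliability with Noisy Tests in \\ Fully-Connected Age-Based Gossiping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a fully-connected gossip network of $n$ nodes, each storing one packet, that is fed by a reliable and an unreliable source at fixed Poisson rates. Kaswan and Ulukus obtained a trade-off between version age and the fraction $F$ of nodes with unreliable packets, for a threshold rule that sees the origin of every packet. We remove the assumption that origins are visible, and we optimize over all causal protocols, allowing clocks and arbitrary side messages. A node sees only a noisy test of each packet. The test has a known finite-alphabet law with Kullback--Leibler divergence $D>0$, and its noise is independent across nodes and packets. We show that for all targets $F\geq n^{-\beta}$, with fixed $\beta<\min\{1,D\}$, the optimal version age lies on the noiseless threshold curve up to an additive $n^{-c}$. For $F=n^{-\beta}$ with $0<\beta<1$, it is $1+h(\beta)+o(1)$ times the noiseless value, where $h$ is explicit and is positive exactly when $\beta>D$. For finite $D$, it is $\Theta(\log n+1/(nF))$ for all targets above any fixed power of $1/n$.
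\end{abstract}

\section{Introduction}

We consider $n$ nodes that follow a changing event ($E$) with the help of a reliable source ($R$) and an unreliable source ($U$). Both sources always know the current version $V_E(t)$ of the event. Every node stores one packet and gossips it to the other nodes over a fully-connected network. The version age $X_i(t)$ is the number of versions by which the packet at node $i$ lags behind $V_E(t)$ \cite{yates}. The status $S_i(t)$ is $1$ if this packet came from $U$, and $0$ otherwise. We write $x$ and $F$ for the long-term network averages of $\E[X_i(t)]$ and $\E[S_i(t)]$.

Kaswan and Ulukus \cite{ku} analyzed the following protocol, which we call the $G$-rule. Of two packets with the same origin, a node keeps the fresher one. Of two packets with different origins, it keeps the reliable one, unless that packet is more than $G$ versions older. They derived recursions for the resulting pair $(F_G,x_G)$, and proved that $F_G$ decreases to zero and $x_G$ increases with $G$. Let $\bar x_n(\eps)$ be the piecewise linear curve through the points $(F_G,x_G)$, with $\bar x_n(\eps)=x_0$ for $\eps\geq F_0$ and $\bar x_n(0)=x_\infty=\lim_G x_G$.

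The $G$-rule needs every node to know where every packet came from. A node that receives a faulty measurement or a false report, however, may only be able to run an imperfect plausibility check. We therefore hide the origin. A node that receives a packet sees a test outcome in a finite alphabet, with law $Q_0$ if the packet is reliable and $Q_1\neq Q_0$ if it is not. Given the origins, outcomes are independent across nodes and packets. The model of \cite{ku} is the case in which $Q_0$ and $Q_1$ have disjoint supports. With natural logarithms, let
\begin{align}
\ell(z)=\log\frac{Q_0(z)}{Q_1(z)},\qquad D=\E_{Q_0}[\ell]\in(0,\infty].
\end{align}
For $D<\infty$, let $m(s)=\E_{Q_0}[e^{s\ell}]$ and
\begin{align}\label{eqn:h}
h(\beta)=\sup_{s\geq0}\frac{1+s\beta-m(s)}{1+s}.
\end{align}
For $D=\infty$, let $h=0$.

We are interested in $x_n^*(\eps)$, the infimum of $x$ over all protocols with $F\leq\eps$. Protocols know $Q_0$ and $Q_1$, and may use clocks, shared randomness and arbitrary side messages. Let $\lambda_E$ be the rate of the event and $\lambda$ the gossip rate of a node. For fixed rates and a fixed test, Theorem~\ref{thm:main} gives the following as $n\to\infty$.
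\begin{itemize}
\item If $\beta<\min\{1,D\}$, then $x_n^*(\eps)$ is within $n^{-c}$ of $\bar x_n(\eps)$ for all $\eps\geq n^{-\beta}$. In this range, the curve of \cite{ku} is optimal and is asymptotically attained with an arbitrarily weak test.
\item If $0<\beta<1$, then $x_n^*(n^{-\beta})\sim(1+h(\beta))\frac{\lambda_E}{\lambda}\log n$. Noise raises the leading constant exactly when $\beta>D$.
\item If $D<\infty$, then $x_n^*(\eps)=\Theta(\log n+\frac{1}{n\eps})$ for all $\eps$ above any fixed power of $1/n$. With visible origins, in contrast, even $F=0$ costs only logarithmic age.
\end{itemize}

The closest works are \cite{ku} and its predecessor \cite{ku01}, which treats $G=0$ and $G=1$. Packets that are corrupted in transit are studied in \cite{mutation,degradation}. In \cite{degradation}, the logarithmic number of hops degrades information, whereas here the same hops supply the evidence. More recently, \cite{tekez} characterized accuracy for Markov sources, and \cite{hasan} optimized sampling and transmission. Sequential detection of misinformation by a central auditor appears in \cite{auditing}, and distributed testing by sample dissemination in \cite{liwang}. In our problem, a packet is tested by new nodes only if it is stored and forwarded, and this itself adds to $F$.

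We use several known ideas. The description of age by time-respecting paths is from \cite{nasser,fpp}, and our spreading estimates follow \cite{janson}. The likelihood barrier is a form of Wald's sequential test \cite{wald}. The function $h$ is the strong converse exponent of hypothesis testing \cite{hankobayashi,csiszar}, evaluated for a Poisson stream of outcomes, and the use of H\"older's inequality to bound it is standard. Selection in blocks comes from the theory of branching random walks \cite{biggins}, and the coupling with ghosts from epidemic models \cite{ball}.

In the next section, we define the model and describe it in terms of walks. We then construct three protocols, and prove lower bounds that hold for every protocol. The main step in the lower bounds is to show that pooling evidence from several paths does not improve the exponent before time $\frac1\lambda\log n$. We close by evaluating the trade-off for a binary test.

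\section{System Model and Path Characterization}

The event is updated at rate $\lambda_E$. The sources send to each node at rates $\frac{\lambda_R}{n}$ and $\frac{\lambda_U}{n}$, and each node sends to each other node at rate $\frac{\lambda}{n-1}$. All these processes are independent and Poisson, and $\lambda_E,\lambda_R,\lambda_U,\lambda$ are positive constants. Each source transmission creates a packet $p$ with a visible stamp $\tau_p$ (its creation time), a visible version $V_p=V_E(\tau_p)$, and a hidden origin $\sigma_p$, which is $0$ for $R$ and $1$ for $U$. We call $t-\tau_p$ the \emph{elapsed time} of $p$ at time $t$. When $p$ arrives at node $i$, the node sees $Z_{i,p}\sim Q_{\sigma_p}$. These outcomes are independent given the Poisson processes, and are the only evidence about origins. A node that receives $p$ again sees the same outcome. At time $0$, all nodes store a reliable packet with stamp $0$.

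In a \emph{protocol}, each gossip transmission carries the sender's stored packet and a side message, which may be any function of the sender's history. The receiver sees its test outcome, and then uses its own history to decide which of the two packets to store. Nodes share a clock and a random seed. Histories and side messages cannot hold packet contents, so a discarded packet is recovered only by receiving it again. We set
\begin{align}
F=\limsup_{t\to\infty}\frac{1}{nt}\sum_{i=1}^n\int_0^t\E[S_i(u)]\,du,
\end{align}
and define $x$ in the same way from $X_i$.

Rescaling time changes neither $F$ nor $x$, so we take $\lambda=1$ until Theorem~\ref{thm:main}. We write $T=\log n$ and take $n$ large. Constants may depend on the rates, the test and the fixed parameters, but not on $n$, $t$, $G$ or $\eps$. The abbreviation w.h.p.\ means with probability $1-o(1)$.

A \emph{walk} from node $i_0$ at time $u_0$ is a sequence of $k\geq0$ gossip transmissions, or hops, $i_0\to\cdots\to i_k$ at times $u_1<\cdots<u_k$ after $u_0$. It \emph{occupies} $i_j$ from $u_j$ until its next hop, and \emph{reaches} $i_k$ by every time $t\geq u_k$. A walk of $p$ starts at time $\tau_p$ from the node to which the source sent $p$. We say that $p$ reaches $v$ if one of its walks does. Walks do not depend on the protocol, and every stored copy has been carried along a walk.

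We count walks with the Mecke equation \cite[Thm.~4.4]{lastpenrose}. For a Poisson process, it states that the expected sum of a non-negative functional over $k$-tuples of distinct points is the integral, against the $k$-fold intensity, of its expectation with those $k$ points added. There are $(n-1)^k$ node sequences with $k$ hops that end at $v$, and hop times in an interval of length $u$ have volume $u^k/k!$. Hence, with $\lambda_0=\lambda_R$ and $\lambda_1=\lambda_U$,
\begin{align}\label{eqn:mecke}
\E\sum_{p}\sum_{\gamma}f=\frac{\lambda_\sigma}{n}\int_{\mathcal T}e^{u(\tau)}\,\tilde\E_\tau[f]\,d\tau .
\end{align}
Here $p$ ranges over packets of origin $\sigma$ stamped in $\mathcal T$, and $\gamma$ over walks of $p$ that reach $v$ by elapsed time $u(\tau_p)$. Under $\tilde\Pp_\tau$, the hop times of $\gamma$ form a rate $1$ Poisson process, its nodes read backward from $v$ form a simple random walk, and $p$ and these hops are added to an independent copy of the system. As long as $\gamma$ repeats no node, its outcomes can be read from an independent i.i.d.\ $Q_\sigma$ sequence. We also use that $\E_{Q_1}[e^{\ell}]\leq1$, so that for independent $Z_j\sim Q_1$ and any $k$,
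\begin{align}\label{eqn:false}
\Pp\big(\ell(Z_1)+\cdots+\ell(Z_k)\geq y\big)\leq e^{-y}.
\end{align}

\begin{proposition}\label{prop:spread}
There are $C,c_0>0$ such that, for all $y\geq0$ and $1\leq j,k\leq n/2$:
\begin{enumerate}
\item[(i)] Walks from one node reach $k$ nodes within time $\log k+y$, except with probability at most $Ce^{-y/2}$.
\item[(ii)] Walks from a set of $j$ nodes reach a given node $v$ within time $\log(n/j)+y$, except with probability at most $Ce^{-y/3}$.
\item[(iii)] If $t\geq T+y$, a reliable packet stamped in $[t-T-y,t]$ reaches $v$ by time $t$, except with probability at most $Ce^{-c_0y}$.
\end{enumerate}
\end{proposition}

\begin{Proof}
The reached set grows from size $i$ to $i+1$ at rate $r_i=\frac{i(n-i)}{n-1}\geq1$, and $\frac1{r_i}\leq\frac1i+\frac1{n-i}$. The time $\zeta$ between two given sizes is a sum of independent exponentials. Since $-\log(1-z)\leq z+z^2$ on $[0,\frac12]$ and $\sum_i r_i^{-2}=O(1)$,
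\begin{align}\label{eqn:mgf}
\E[e^{\zeta/2}]=O(e^{\E[\zeta]/2}).
\end{align}
For (i), $\E[\zeta]\leq\log k+2$, and Markov's inequality applies.

For (ii), let $d=\lceil ne^{-y/3}\rceil$, and let $\zeta$ be the time until at most $d-1$ nodes are unreached. Then $\E[\zeta]\leq\log(n/j)+y/3+2$, so $\zeta$ exceeds $\log(n/j)+y$ with probability $O(e^{-y/3})$. Nodes are reached in a uniform order, so $v$ is among the last $d-1$ with probability at most $\frac{d-1}{n-j}\leq2e^{-y/3}$.

For (iii), a reliable packet is created in the first $y/2$ time units except with probability $e^{-\lambda_Ry/2}$, and we apply (ii) to it.
\end{Proof}

Let $A_v(t)$ be the elapsed time of the packet stored at $v$.

\begin{proposition}\label{prop:age}
For every protocol and $t\geq L\geq1/\lambda_E$,
\begin{align}\label{eqn:agelower}
\E[X_v(t)]\geq\lambda_EL\Big(1-\sqrt{2\Pp(A_v(t)\leq L)}\Big).
\end{align}
If $\Pp(A_v(t)>kL)\leq2^{-k}$ for all integers $k\geq1$, then $\E[X_v(t)^2]=O(L^2)$ and
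\begin{align}\label{eqn:ageupper}
\E[X_v(t)]\leq\lambda_EL+O(L)\sqrt{\Pp(A_v(t)>L)}.
\end{align}
\end{proposition}

\begin{Proof}
Let $N_L$ count the event updates in $[t-L,t]$. Then $X_v(t)\geq N_L$ if $A_v(t)>L$, and $X_v(t)\leq N_L$ otherwise. As $\E[N_L^2]\leq2(\lambda_EL)^2$, Cauchy--Schwarz gives (\ref{eqn:agelower}). Under the tail condition, it also gives
\begin{align*}
\E[X_v(t)^2]\leq\sum_{k\geq0}\big(2^{-k}\,\E[N_{(k+1)L}^4]\big)^{1/2}=O(L^2).
\end{align*}
One more application, on $\{A_v(t)>L\}$, gives (\ref{eqn:ageupper}).
\end{Proof}

Next, we bound the interference between packets that are still being tested. Fix $\delta\in(0,1)$, a time $t_0\leq(1-\delta)T$, and a window $[t-L,t]$ with $L\leq3T$. A packet is \emph{young} while its elapsed time is at most $t_0$. Consider only walks that lie in the window and belong to packets stamped in it. Such a walk $\gamma$ is \emph{disturbed} if it repeats a node, or if another such walk $\gamma'$, which is not an initial segment of $\gamma$, ends by arriving at a node of $\gamma$ while its packet is young. Delivery by a source counts as an arrival. This property does not involve test outcomes.

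\begin{proposition}\label{prop:disturb}
Under $\tilde\Pp_\tau$, given the times of its $k$ hops, $\gamma$ is disturbed with probability $O((k+1)^2Tn^{-\delta})$.
\end{proposition}

\begin{Proof}
A node is repeated with probability at most $\frac{(k+1)^2}{n-1}$. Suppose that none is.

If $\gamma'$ belongs to another packet, cut it at its first visit to a node of $\gamma$. This part uses no added hop. The expected number of such parts is at most $(\lambda_R+\lambda_U)L(k+1)e^{t_0}/n$.

If $\gamma'$ belongs to the same packet, it has a first hop that is not in $\gamma$. Follow it from this hop to its next visit to a node of $\gamma$. This gives a non-empty walk in $[\tau,\tau+t_0]$ between nodes of $\gamma$ that uses no added hop. The expected number of these is at most $(k+1)^2e^{t_0}/(n-1)$. Finally, $e^{t_0}\leq n^{1-\delta}$.
\end{Proof}

\section{Reliability and Version Age Analysis}

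We first note that the curve of \cite{ku} is a lower bound for every protocol.

\begin{proposition}\label{prop:visible}
For every test and $0<\eps\leq1$, we have $x_n^*(\eps)\geq\bar x_n(\eps)$, with equality if $Q_0$ and $Q_1$ have disjoint supports. Further, $\bar x_n(\eps)=(1+o(1))\lambda_ET$ uniformly on $[0,1]$, and
\begin{align}\label{eqn:modulus}
\bar x_n(\eps-\eps')\leq\bar x_n(\eps)+O(T\sqrt{\eps'}),\quad 0<\eps'\leq\eps .
\end{align}
\end{proposition}

\begin{Proof}
Consider the packets that reach $v$ by time $t$, including the initial one. Let $Y$ be their least version age, and $Y+\Delta$ the least version age of the reliable ones. Every protocol stores one of them, so for all $\mu\geq0$,
\begin{align}\label{eqn:lagrange}
X_v(t)+\mu S_v(t)\geq Y+\min\{\Delta,\mu\}.
\end{align}
The $G$-rule keeps the packet with the larger value of $V_p-(G+\frac12)\sigma_p$. By induction over transmissions, it stores a maximizer of this value among the packets that reach $v$. It thus has $S_v=\mathbbm 1_{\{\Delta>G\}}$ and $X_v=Y+\Delta\mathbbm 1_{\{\Delta\leq G\}}$, which gives equality in (\ref{eqn:lagrange}) for $\mu\in[G,G+1]$.

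Walks are independent of $V_E$. By Proposition~\ref{prop:spread}(iii), $\E[Y+\Delta]\leq\lambda_ET+O(1)$ and $\E[(Y+\Delta)^2]=O(T^2)$, uniformly in $t$. Extending the Poisson processes to negative times changes $(Y,\Delta)$ with probability tending to zero as $t\to\infty$. Hence all means in (\ref{eqn:lagrange}) for the $G$-rule converge, and we now let $(Y,\Delta)$ have its limit law. Then
\begin{align}
x_G-x_{G-1}=G\,\Pp(\Delta=G)=G(F_{G-1}-F_G),
\end{align}
so $\bar x_n$ is convex. For $\eps\in[F_G,F_{G-1}]$, taking $\mu=G$ in (\ref{eqn:lagrange}) gives $x_n^*(\eps)\geq x_G+G(F_G-\eps)=\bar x_n(\eps)$. For $\eps\geq F_0$, take $\mu=0$. With visible origins, a shared coin that chooses between two consecutive values of $G$ attains the bound.

By convexity, $\bar x_n(\eps-\eps')-\bar x_n(\eps)\leq\bar x_n(0)-\bar x_n(\eps')$. By (\ref{eqn:lagrange}), the right side is at most
\begin{align*}
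\E[(\Delta-\mu)^+]+\mu\eps'\leq\frac{\E[\Delta^2]}{4\mu}+\mu\eps',
\end{align*}
and $\mu=T/\sqrt{\eps'}$ gives (\ref{eqn:modulus}). Finally, (\ref{eqn:mecke}) gives $\Pp(A_v(t)\leq(1-\delta)T)=O(n^{-\delta})$ for $t\geq T$ and each $\delta\in(0,1)$. So $x_0\geq(1-o(1))\lambda_ET$ by (\ref{eqn:agelower}), while $x_\infty=\E[Y+\Delta]\leq\lambda_ET+O(1)$.
\end{Proof}

Our first protocol runs the $G$-rule on a label that each copy acquires as it travels. Its side message is one number and one bit.

\begin{lemma}\label{lem:free}
For $0<\beta<\min\{1,D\}$, there is $c>0$ such that $x_n^*(\eps)\leq\bar x_n(\eps)+n^{-c}$ for all large $n$ and all $\eps\in[n^{-\beta},1]$.
\end{lemma}

\begin{Proof}
Fix $\theta$ with $\beta<\theta<\min\{1,D\}$, and $\kappa\in(0,1)$ with
\begin{align}\label{eqn:kappa}
\E_{Q_0}[e^{-\kappa\ell}]\leq1-\kappa\theta .
\end{align}
Every small $\kappa$ works: as $\kappa\downarrow0$, the left side is $1-\kappa D+o(\kappa)$ if $D<\infty$, and tends to $Q_0(\ell<\infty)<1$ otherwise. Let
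\begin{align*}
\delta=\tfrac{\theta-\beta}{4},\quad t_0=(1-\delta)T,\quad L=(1+\tfrac{\kappa\delta}{2})T .
\end{align*}

\textit{The protocol:} A young copy carries the sum $W(u)$ of $\ell(Z_{i,p})$ over the nodes of its walk up to elapsed time $u$. Its label $\hat\sigma$ is $0$ as long as $W(u)\geq\theta u-\delta T$ has held at all elapsed times so far, and is $1$ afterward. After elapsed time $t_0$, the label is frozen. The \emph{rank} of a copy is $(V_p-(G+\frac12)\hat\sigma,\tau_p)$, ordered lexicographically. A receiver updates the label of the incoming copy, and accepts the copy if it outranks the stored one. However, it refuses a packet whose elapsed time exceeds $L$, and a young packet that it has stored before. We also allow $G=\infty$, in which case copies with label $1$ have the lowest rank and are never accepted. The \emph{true rank} of $p$ is defined with $\sigma_p$ in place of $\hat\sigma$.

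\textit{A good event:} Fix $v$ and $t\geq L$. Let $\mathcal E$ be the event that, by time $t$,
\begin{enumerate}
\item[(E1)] some reliable packet stamped in $[t-L,t]$ reaches $v$;
\item[(E2)] no packet stamped in $[t-t_0,t]$ reaches $v$;
\item[(E3)] every walk to $v$ of a packet $p$ stamped in $[t-L,t-t_0)$ is undisturbed, and yields the frozen label $\sigma_p$.
\end{enumerate}
Proposition~\ref{prop:spread}(iii) and (\ref{eqn:mecke}) show that (E1) and (E2) fail with probabilities $O(n^{-c_0\kappa\delta/2})$ and $O(n^{-\delta})$.

For (E3), we work under $\tilde\Pp_\tau$. The walk is disturbed with probability $O(T^3n^{-\delta})$, and otherwise its outcomes come from an i.i.d.\ sequence. By (\ref{eqn:false}), an unreliable sequence gives the frozen label $0$ with probability at most $n^{\delta-\theta(1-\delta)}\leq n^{-\delta}$. For a reliable sequence, (\ref{eqn:kappa}) makes $e^{-\kappa(W(u)-\theta u)}$ a non-negative supermartingale with initial mean at most $1$. By the maximal inequality, it gives label $1$ with probability at most $n^{-\kappa\delta}$. The total mass in (\ref{eqn:mecke}) is $O(e^L/n)=O(n^{\kappa\delta/2})$. So (E3) fails with probability $O(T^3n^{-\kappa\delta/2})$, and $\Pp(\mathcal E^c)$ is at most a fixed negative power of $n$.

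\textit{Agreement with the $G$-rule:} Let $p^*$ have the highest true rank among the packets that reach $v$ by time $t$. We claim that $v$ stores $p^*$ at time $t$ on $\mathcal E$. Call a copy \emph{high} if its rank is at least the true rank of $p^*$. A copy stamped before $t-L$ ranks below the true rank of the packet in (E1). So $p^*$ and all high copies are stamped in the window, and they are not refused as too old.

Let $\gamma$ be a walk of $p^*$ to $v$, and consider a high copy at the node that $\gamma$ currently occupies. As $\gamma$ is undisturbed, this copy either arrived with a frozen label, or came along $\gamma$. In the second case, its label is at most $\sigma_{p^*}$ by (E3). In both cases it stays high while $\gamma$ is at this node, and a replacement can only be by another high copy. The stored copy also stays high through the next hop of $\gamma$. If it is young at that hop, the receiver has not stored its packet before, again because $\gamma$ is undisturbed. So the receiver stores a high copy after the hop. The same holds at the delivery of $p^*$ by the source.

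By induction, $v$ stores a high copy at time $t$. By (E2) and (E3), its label is its origin, so it is a copy of $p^*$. Thus, on $\mathcal E$, the pair $(X_v(t),S_v(t))$ is the same as under the $G$-rule with visible origins.

\textit{Expectations:} If $\mathcal E$ holds at time $t-jL$, then $A_v(t)\leq(j+1)L$, because old packets are refused. These events for $j=0,1,\ldots$ depend on disjoint windows, so $\Pp(A_v(t)>kL)\leq2^{-k}$. By Proposition~\ref{prop:age} and Cauchy--Schwarz on $\mathcal E^c$, there is $c_1>0$ such that, for all $G\leq\infty$,
\begin{align}\label{eqn:match}
|F-F_G|\leq n^{-c_1},\qquad|x-x_G|\leq n^{-c_1}.
\end{align}

For $G=\infty$, we need a better bound on $F$. Node $v$ accepts a given unreliable packet only along a walk that repeats no node while young, and that has label $0$ on arrival, at some elapsed time $u\leq L$. The walk with no hops ends at $v$ with probability $1/n$. Walks whose last hop enters $v$ at elapsed time $u$ have intensity $e^u/n$. By (\ref{eqn:false}), the probability of acceptance is at most
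\begin{align*}
\frac1n+\frac{n^\delta}{n}\int_0^Le^{u-\theta\min\{u,t_0\}}du\leq\frac1n+Ln^{3\delta-\theta}.
\end{align*}
Except with probability $1/n$, the stored packet was stamped in the last $\lceil2T\rceil L$ time units. Hence $F=O(T^3n^{-\beta-\delta})\leq n^{-\beta}$.

If $\eps\geq2n^{-c_1}$, we mix the finite values of $G$ that attain $\bar x_n(\eps-n^{-c_1})$ with visible origins. If $n^{-\beta}\leq\eps<2n^{-c_1}$, we use $G=\infty$. In both cases $F\leq\eps$, and (\ref{eqn:match}) and (\ref{eqn:modulus}) give $x\leq\bar x_n(\eps)+O(Tn^{-c_1/2})$.
\end{Proof}

We now turn to stricter targets, and assume $D<\infty$ until Theorem~\ref{thm:main}. Let
\begin{align}
I(s)=sm'(s)-m(s)+1 .
\end{align}
We have $m(0)=1$ and $m'(0)=D$. Since $Q_0(\ell>0)>0$, the function $m''$ is bounded away from zero on $[0,\infty)$. As $I'(s)=sm''(s)$, the function $I$ increases continuously from $0$ to $\infty$. The derivative of the ratio in (\ref{eqn:h}) is $(\beta-I(s)-m'(s))/(1+s)^2$. Therefore $h(\beta)=0$ for $\beta\leq D$. For $\beta>D$, the maximizer $s>0$ satisfies
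\begin{align}\label{eqn:param}
\beta=I(s)+m'(s),\qquad h(\beta)=I(s)\in(0,\beta).
\end{align}
By (\ref{eqn:h}), $h$ is also $1$-Lipschitz.

\begin{lemma}\label{lem:converse}
(i) If $D<\beta<1$, then $x_n^*(n^{-\beta})\geq(1+h(\beta)-o(1))\lambda_ET$. (ii) There is $c>0$ such that $x_n^*(\eps)\geq\frac{c}{n\eps}$ for all large $n$ and $0<\eps\leq\frac1{nT}$.
\end{lemma}

\begin{Proof}
Fix any protocol. Add to the system a packet $p$ of origin $\sigma$, at time $\tau$ and at a uniform node, and write $\E_\sigma$ for the resulting expectation. Let $H(u)$ be the number of nodes that store $p$ at elapsed time $u$. Let $\omega$ collect all randomness other than the outcomes $Z_{i,p}$. The law of $\omega$ does not depend on $\sigma$, and neither does the map from $\omega$ and these outcomes to the behavior of the nodes.

Write $\langle g\rangle=\limsup_{t\to\infty}\frac1t\int_0^tg(\tau)d\tau$, and let $q_L=\langle\frac1n\sum_i\Pp(A_i(\tau)\leq L)\rangle$. For each finite $L$, the Mecke equation for the source processes gives
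\begin{align}
\Big\langle\int_0^L\E_1[H(u)]du\Big\rangle&\leq\frac{nF}{\lambda_U},\label{eqn:budget}\\
q_L&\leq F+\frac{\lambda_R}{n}\Big\langle\int_0^L\E_0[H(u)]du\Big\rangle .\label{eqn:fresh}
\end{align}
By (\ref{eqn:agelower}) and Jensen's inequality, for $L\geq1/\lambda_E$,
\begin{align}\label{eqn:xq}
x\geq\lambda_EL(1-\sqrt{2q_L}).
\end{align}

\textit{Nodes with one path of evidence:} For (i), let $F\leq n^{-\beta}$, take $s$ from (\ref{eqn:param}), and write $m=m(s)$ and $h=h(\beta)$. Call a node \emph{clean} if exactly one walk of $p$ has reached it. This walk repeats no node, since removing a loop would give a second walk. Let $H_c(u)$ count the clean nodes that store $p$, and let $H_d=H-H_c$.

By induction over transmissions, the history of $v$ is a function of $\omega$ and of the outcomes $Z_{i,p}$ at nodes $i$ on walks of $p$ that have reached $v$. If $v$ is clean and its walk has $k$ hops, only $k+1$ outcomes are involved. Their likelihood ratio has $(1+s)$th moment $m^{k+1}$ under $Q_1$. For the event $B$ that $v$ stores $p$, H\"older's inequality gives
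\begin{align*}
\Pp_0(B\mid\omega)\leq\Pp_1(B\mid\omega)^{\frac{s}{1+s}}\,m^{\frac{k+1}{1+s}} .
\end{align*}
The sum of $m^{k+1}$ over all walks of $p$ up to elapsed time $u$ has mean $me^{mu}$, whose integral over $[0,T]$ is at most $n^m$. We apply H\"older's inequality again, over the clean nodes, $\omega$ and $u$, to get
\begin{align*}
\int_0^T\E_0[H_c]du\leq\Big(\int_0^T\E_1[H]du\Big)^{\frac{s}{1+s}}n^{\frac{m}{1+s}} .
\end{align*}
Denote the left side by $\Phi$. Since $\frac{s(1-\beta)+m}{1+s}=1-h$, Jensen's inequality and (\ref{eqn:budget}) give
\begin{align}\label{eqn:clean}
\langle\Phi\rangle=O(n^{1-h}).
\end{align}

\textit{Nodes with several paths of evidence:} Let $\mathcal R(u)$ be the set of nodes reached by $p$. A transmission $i\to j$ raises $H_d$ by at most one, and only in the following cases:
\begin{itemize}
\item $i$ stores $p$ and is not clean;
\item $i$ is clean and stores $p$, and $j\in\mathcal R$;
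\item $j$ is clean and stores $p$, and $i\in\mathcal R$.
\end{itemize}
No other transition raises $H_d$. As the protocol is causal, $H_d$ increases at rate at most $H_d+\frac{2}{n-1}H_c|\mathcal R|$.

The size $|\mathcal R(u)|$ is dominated by a rate $1$ Yule process, which is geometric with mean $e^u$. So $\Pp(|\mathcal R(u)|>2Te^u)\leq e/n^2$, and
\begin{align*}
\E_0[H_c(u)|\mathcal R(u)|]\leq2Te^u\,\E_0[H_c(u)]+e .
\end{align*}
Since $H_d(0)=0$, Gr\"onwall's inequality gives, for $u\leq T$,
\begin{align*}
\E_0[H_d(u)]\leq\frac{2e^u}{n-1}(2T\Phi+e)=O(T)(1+\Phi).
\end{align*}
Therefore $\int_0^T\E_0[H]du=O(T^2)(1+\Phi)$.

\textit{Growth after time $T$:} The count $H$ increases at rate at most $H$. So $\E_0[H(u)]\leq e^{u-T+1}\int_{T-1}^T\E_0[H(u')]du'$ for $u\geq T$. Take $L=(1+h-\delta)T$ with $0<\delta<h$. Then (\ref{eqn:fresh}) and (\ref{eqn:clean}) give
\begin{align*}
q_L\leq n^{-\beta}+O(T^2e^{L-T}n^{-h})=n^{-\beta}+O(T^2n^{-\delta}),
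\end{align*}
uniformly over protocols. Part (i) follows from (\ref{eqn:xq}) by letting $\delta\downarrow0$.

\textit{The first node:} For (ii), let $F\leq\eps$. Let $\zeta$ be the amount of elapsed time in $[0,L]$ during which the first receiver stores $p$ and has not yet transmitted since $\tau$. Until that transmission, only its own outcome of $p$ has been seen. So $\E_0[\zeta]\leq\rho\,\E_1[\zeta]$, where $\rho=\max_ze^{\ell(z)}<\infty$. The node transmits at rate $1$, so it forwards $p$ by elapsed time $L$ with probability $\E_0[\zeta]$. If it does not, then $\int_0^LH\,du=\zeta$. Hence
\begin{align*}
\int_0^L\E_0[H]du&\leq(1+nL)\E_0[\zeta]\\
&\leq(1+nL)\rho\int_0^L\E_1[H]du .
\end{align*}
By (\ref{eqn:budget}) and (\ref{eqn:fresh}), $q_L=O(\eps(1+nL))$. Take $L=c'/(n\eps)\geq c'T$ with a small constant $c'>0$. Then $q_L\leq\frac18$, and (\ref{eqn:xq}) gives $x\geq\lambda_EL/2$.
\end{Proof}

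To match these bounds, we let only the copies with unusually favorable outcomes reproduce. Fix $s>0$ and let $a=m'(s)>D$. In a Yule tree, each particle gives birth at rate $1$. Run such a tree for time $b$, and give each newborn an independent outcome with law $Q_\sigma$. A particle \emph{passes} if the sum of $\ell$ along its line of descent, excluding the root, is at least $ab$. Let $\mu_\sigma$ be the expected number of particles that pass. In the same way, a walk passes a block of time if the sum of $\ell$ over the nodes it hops to during the block is at least $ab$.

\begin{proposition}\label{prop:block}
We have $\mu_0\leq e^{b(1-I(s))}$ and $\mu_1\leq e^{-ab}\mu_0$. Further, $\frac1b\log\mu_0\to1-I(s)$ as $b\to\infty$ through the integers.
\end{proposition}

\begin{Proof}
The expected number of particles at depth $k$ is $b^k/k!$. So $\mu_\sigma=e^b\Pp_\sigma(W_b\geq ab)$, where $W_b$ is the sum of $\ell$ over a Poisson number, with mean $b$, of independent $Q_\sigma$ outcomes. We have $\log\E_0[e^{rW_b}]=b(m(r)-1)$ and $\sup_r(ra-m(r)+1)=I(s)$. Chernoff's bound gives $\Pp_0(W_b\geq ab)\leq e^{-bI(s)}$. Cram\'er's theorem \cite[Sec.~2.2]{dz} states that this bound is exact up to a factor $e^{o(b)}$. Finally, $\Pp_1(W_b\geq ab)=\E_0[e^{-W_b}\mathbbm 1_{\{W_b\geq ab\}}]$.
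\end{Proof}

\begin{lemma}\label{lem:select}
Let $D<\beta<1$ and $0<\delta<\frac{1-\beta}{10}$. For all large $n$, some protocol has $F\leq n^{2\delta-\beta}$ and $x\leq(1+h(\beta)+7\delta)\lambda_ET$.
\end{lemma}

\begin{Proof}
Take $s$ from (\ref{eqn:param}) and write $h=h(\beta)$. By Proposition~\ref{prop:block}, we can fix $b$ such that $\mu_0\geq e^{b(1-h-\delta)}>1$ and $\mu_1\leq e^{b(1-\beta)}$. Let
\begin{gather*}
J=\lfloor(1-2\delta)T/b\rfloor,\quad\Gamma=n^\delta\mu_0^J,\quad M=\lceil T^2\rceil,\\
t_0=\delta T+Jb,\quad t_1=(1+2\delta)T,\\
t_2=t_1+\log(n/\Gamma)+2\log T,\quad L=t_2+\delta T .
\end{gather*}
Then $\Gamma\leq e^{t_0}\leq n^{1-\delta}$ and $\log(n/\Gamma)\leq(h+2\delta)T+b$. So $L\leq(1+h+6\delta)T\leq3T$.

\textit{The protocol:} A node accepts a copy if it is \emph{eligible} and has a later stamp than the stored one. Eligibility depends on the elapsed time as follows.
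\begin{itemize}
\item In $[0,\delta T]$, every copy is eligible. A node that accepts the packet in this phase issues a report with the stamp, the current time and its outcome. Nodes attach all reports they know to every transmission.
\item The interval $(\delta T,t_0]$ consists of $J$ blocks of length $b$. A copy is eligible if its walk has passed all completed blocks.
\item In the waiting phase $(t_0,t_1]$, no copy is eligible. At $t_1$, a node \emph{certifies} its copy if it knows at least $M$ reports on the packet, and the sum of $\ell$ over the $M$ earliest of them is at least $MD/2$.
\item After $t_1$, only certified copies are eligible. Certification is inherited.
\end{itemize}

\textit{A walk that passes all blocks:} Fix $v$ and $t>L$. Let $p$ be the first reliable packet stamped after $t-L$. W.h.p., $\tau_p\in\mathcal T=[t-L,t-L+\delta T]$. Times below are elapsed times of $p$.

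Run a Yule tree with $Q_0$ outcomes until $t_0$. Place the root at the first receiver, and each newborn at a uniform node other than that of its parent. Call a newborn a \emph{ghost} if its parent is a ghost or its node already holds a non-ghost. The non-ghosts have the law of the tree of first arrivals of walks of $p$, together with their outcomes.

W.h.p., the Yule tree has at least $n^\delta/T$ particles at time $\delta T$. For each of them, the descendants that pass successive blocks form a Galton--Watson process with mean $\mu_0>1$ and finite variance. Its $J$th generation has mean $\mu_0^J$ and variance $O(\mu_0^{2J})$. By Chebyshev's inequality, w.h.p.\ at least $\Gamma/(2T)$ particles pass all blocks.

W.h.p., the tree also has at most $n^{1-\delta/2}$ particles, and has depth at most $3T$, since $t_0^k/k!\to0$ for $k=\lceil3T\rceil$. Given such a tree and its outcomes, each particle is a ghost with probability at most $3Tn^{1-\delta/2}/(n-1)=o(1)$. By Markov's inequality, w.h.p.\ at least $\Gamma/(4T)$ distinct nodes are occupied at $t_0$ by walks that repeat no node and pass all blocks.

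By Proposition~\ref{prop:spread}(ii) with $y=\log(T/4)$, w.h.p.\ one of these nodes has a walk to $v$ within $(t_1,t_2]$. Let $w$ be the one with the smallest index. Joining the two walks gives a walk $\gamma$ that repeats no node up to $t_0$, passes all blocks, has no hop in the waiting phase, and reaches $v$ by $t_2$. Call every walk with these four properties \emph{admissible}.

\textit{No interference:} We apply (\ref{eqn:mecke}) with $u=t_2$ to the reliable packets stamped in $\mathcal T$. Walks with more than $T^2$ hops contribute $o(1)$. With i.i.d.\ outcomes, the probability of passing all blocks and making no hop in the waiting phase is $(\mu_0e^{-b})^Je^{t_0-t_1}=\Gamma e^{-t_1}$. By Proposition~\ref{prop:disturb}, the expected number of disturbed admissible walks is at most
\begin{align*}
\frac{\lambda_R\delta T}{n}\,\Gamma e^{t_2-t_1}\,O(T^5n^{-\delta})+o(1)=o(1),
\end{align*}
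because $\Gamma e^{t_2-t_1}=nT^2$. So $\gamma$ is undisturbed w.h.p.

\textit{Certification:} The same count with $u=3\log T$, summed over all end nodes, shows that w.h.p.\ no walk of $p$ up to time $3\log T$ is disturbed. Then every node reached by that time accepts $p$. By Proposition~\ref{prop:spread}(i), w.h.p.\ there are at least $M$ such nodes. No decision up to time $\delta T$ uses the outcomes of $p$. So the first $M$ reports hold i.i.d.\ $Q_0$ outcomes, and w.h.p.\ their sum of $\ell$ is at least $MD/2$.

By Proposition~\ref{prop:spread}(i), each of these reports is known to $\lceil n^{1-2\delta}\rceil$ nodes at $t_0$, except with probability $O(n^{-\delta/3})$. The waiting phase lasts at least $3\delta T$, and its transmissions were not used to choose $w$. By Proposition~\ref{prop:spread}(ii), each report then reaches $w$ by $t_1$, except with probability $O(n^{-\delta/3})$. So w.h.p.\ $w$ knows all $M$ of them.

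\textit{Version age:} Suppose that all the events above hold. Until $t_1$, a packet stamped after $p$ can be accepted only while it is young. As $\gamma$ is undisturbed, $p$ is therefore accepted along $\gamma$, stays at $w$, and is certified there.

From then on, the node occupied by $\gamma$ stores a certified copy with stamp at least $\tau_p$. Indeed, a copy that replaces it, or that prevents its acceptance at the next node, has a stamp at least as late. That copy did not arrive while young, so it is certified too. Stored stamps never decrease, and hence $\Pp(A_v(t)>L)=o(1)$.

Packets are unaffected by those with earlier stamps. So the event $\{A_v(t)\leq L\}$ depends only on the window, and disjoint windows give $\Pp(A_v(t)>kL)\leq2^{-k}$. Now (\ref{eqn:ageupper}) gives the bound on $x$.

\textit{Reliability:} Consider an unreliable packet. Each node accepts it at most once, so accepted copies follow walks without repeated nodes. The expected number of acceptances up to $t_0$ is thus at most
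\begin{align*}
n^\delta+n^\delta e^b\sum_{j<J}\mu_1^j=O(Tn^{1-\beta+\delta}).
\end{align*}
The outcomes of the packet affect neither who reports on it nor who hears the reports. By (\ref{eqn:false}), some node certifies it with probability at most $ne^{-MD/2}\leq1/n$. So later acceptances add at most $1$ in expectation. Except with probability $1/n$, a stored packet was stamped in the last $\lceil2T\rceil L$ time units. Hence $F=O(T^3n^{\delta-\beta})\leq n^{2\delta-\beta}$.
\end{Proof}

For still smaller targets, we test packets only occasionally, and select so strictly that an unreliable packet dies out after a bounded expected number of copies.

\begin{lemma}\label{lem:rare}
For fixed $K>0$, we have $x_n^*(\eps)=O(T+\frac1{n\eps})$ uniformly in $\eps\in[n^{-K},1]$.
\end{lemma}

\begin{Proof}
Choose $\nu\in(0,1)$ with $\frac{D-\nu}{4\nu}\geq K+1$, and $s$ with $I(s)=1-\nu$. By Proposition~\ref{prop:block}, we can fix $b$ with $1<\mu_0\leq e^{b\nu}$ and $\mu_1\leq e^{-b(D-\nu)}<1$. For $J=\lceil\frac{T}{4\nu b}\rceil$,
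\begin{align*}
\mu_0^J=O(n^{1/4}),\qquad\mu_1^J\leq n^{-K-1}.
\end{align*}

\textit{The protocol:} Designate $n'=\lfloor n/2\rfloor$ nodes as testers. A tester transmits to other testers at rate $\lambda'=\frac{n'-1}{n-1}\geq\frac13$. Blocks now last $b/\lambda'$ and start at the creation of a packet, so that $\mu_0$ and $\mu_1$ describe walks among the testers.

Divide time into periods of length $\Pi\geq1+3Jb+7T$. A \emph{candidate} is a packet that a source sends to a tester in the first time unit of a period. A copy of a candidate is \emph{dead} once its walk fails a block, \emph{certified} once it has passed $J$ blocks, and \emph{live} until one of these happens. Initial packets count as certified. A tester accepts a live copy of any packet that it has not stored before. A node that does not store a live copy accepts a certified copy if its own copy is dead or has an earlier stamp. Nothing else is accepted. In particular, non-testers always store certified copies.

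\textit{Version age:} Call a period \emph{successful} if it has exactly one candidate, this candidate is reliable and becomes certified, and it is stored by all nodes at the end of the period. A single reliable candidate occurs with probability bounded away from zero.

Consider its Yule tree, pruned of failing particles at the end of each block. Since $\mu_0>1$, the tree survives $J$ blocks with probability bounded away from zero. Its expected size is at most $e^b\sum_{j<J}\mu_0^j=O(n^{1/4})$. So w.h.p.\ it has at most $n^{1/3}$ particles, all placed at distinct testers, and it then describes the actual live copies. After the last block, no live copies remain, and the certified copy spreads along every walk. By Proposition~\ref{prop:spread}(ii) and a union bound, w.h.p.\ it reaches all nodes within time $7T$.

Thus each period is successful with probability at least a constant $c_2>0$, whatever the past. A success removes all earlier packets, so $\E[A_v(t)]=O(\Pi)$. The protocol ignores versions, and hence $x=O(\Pi)$.

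\textit{Reliability:} A period has at most $\lambda_U$ unreliable candidates in expectation. Each is accepted live at most $e^b\sum_j\mu_1^j=O(1)$ times in expectation. A stored copy stays live for at most two blocks, since passing a block requires a hop. A dead copy is replaced, at the latest, at the next transmission from a non-tester, and these arrive at rate at least $\frac12$. So live and dead copies contribute $O(\frac1{n\Pi})$ to $F$.

A period certifies an unreliable packet with probability at most $\lambda_U\mu_1^J$. That packet survives $j$ further periods with probability at most $(1-c_2)^j$. So certified copies contribute $O(n^{-K-1})$. Taking $\Pi=C(T+\frac1{n\eps})$ with a large constant $C$ gives $F\leq\eps$.
\end{Proof}

We now restore the gossip rate $\lambda$ and collect the results.

\begin{theorem}\label{thm:main}
Consider the fully-connected network of Section~II, with fixed rates $\lambda,\lambda_E,\lambda_R,\lambda_U>0$ and a fixed finite-alphabet test $Q_0\neq Q_1$.
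\begin{enumerate}
\item[(a)] For $0<\beta<\min\{1,D\}$, there is $c>0$ such that, for all large $n$ and all $\eps\in[n^{-\beta},1]$,
\begin{align}
0\leq x_n^*(\eps)-\bar x_n(\eps)\leq n^{-c}.
\end{align}
\item[(b)] For $0<\beta<1$,
\begin{align}
\lim_{n\to\infty}\frac{x_n^*(n^{-\beta})}{\log n}=\frac{\lambda_E}{\lambda}\big(1+h(\beta)\big),
\end{align}
and $h(\beta)>0$ if and only if $\beta>D$.
\item[(c)] If $D<\infty$, then for every fixed $K>0$, uniformly in $\eps\in[n^{-K},1]$,
\begin{align}
x_n^*(\eps)=\Theta\Big(\log n+\frac1{n\eps}\Big).
\end{align}
\end{enumerate}
If $Q_0$ and $Q_1$ have disjoint supports, then $x_n^*=\bar x_n$ on $(0,1]$.
\end{theorem}

\begin{Proof}
Proposition~\ref{prop:visible} gives the last statement, and together with Lemma~\ref{lem:free} it gives (a).

The lower bound in (b) is Proposition~\ref{prop:visible} for $\beta\leq D$, and Lemma~\ref{lem:converse}(i) for $\beta>D$. For $\beta<D$, the upper bound follows from (a). For $\beta\geq D$, apply Lemma~\ref{lem:select} to $\beta'\in(\beta,1)$ with a sufficiently small $\delta\leq(\beta'-\beta)/2$, and let $\beta'\downarrow\beta$, using the continuity of $h$.

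The upper bound in (c) is Lemma~\ref{lem:rare}. The lower bound is Proposition~\ref{prop:visible} for $\eps\geq\frac1{nT}$, and Lemma~\ref{lem:converse}(ii) otherwise.
\end{Proof}

For finite $D$, parts (b) and (c) show that the conclusion of (a) fails for every $\beta>\min\{1,D\}$. We do not decide whether it holds at $\beta=\min\{1,D\}$, and at $\beta=1$ we determine only the order of the version age.

\section{Numerical Results}

We evaluate the limit in Theorem~\ref{thm:main}(b) for a binary test that is wrong with probability $\frac13$ for either origin. Here $m(s)=\frac23\,2^s+\frac13\,2^{-s}$ and $D=\frac13\log2\approx0.231$. The following values are computed from (\ref{eqn:param}), and are large-$n$ limits rather than simulation results.
\begin{center}
\begin{tabular}{c|ccccc}
$s$ & $0$ & $0.25$ & $0.5$ & $0.75$ & $0.9$\\ \hline
$\beta$ & $0.231$ & $0.371$ & $0.557$ & $0.800$ & $0.980$\\
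$1+h(\beta)$ & $1$ & $1.016$ & $1.067$ & $1.160$ & $1.242$
\end{tabular}
\end{center}
Although one test in three is wrong, the noiseless curve is attained asymptotically for all targets down to $n^{-0.23}$. The target $n^{-0.8}$ costs about $16\%$ more version age than with visible origins, while the target $n^{-2}$ forces version age of order $n$. If the error probability is lowered to $0.17$, then $D>1$, and the noiseless curve is attained asymptotically down to $n^{-\beta}$ for every $\beta<1$.

\end{document}
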